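# A worst-case comparison of estimation methods in Pauli tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

Restricting an estimator to physical states is generally expected to reduce its error. We determine how far this can fail when $n$ qubits are measured equally often in all Pauli bases. The figure of merit is the squared Frobenius error multiplied by the sample size $N$, in the limit $N\to\infty$, at states whose outcome probabilities are all positive.

The worst-case risk of least squares and of projected least squares is $5^n-2^{-n}$. We prove that it is $6^{n+o(n)}$ for positive least squares and $(4+2\sqrt2)^{n+o(n)}$ for maximum likelihood. Thus, in the worst case, both constrained estimators are exponentially less accurate than linear inversion. The states attaining these exponents have rank $3\cdot2^{n-2}$. For large even $n$ we also construct a state of rank two at which maximum likelihood has risk at least $6^{n-o(n)}$, while projected least squares has risk $O(n3^n)$.

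## 1 Introduction

Linear inversion of tomographic data often returns a matrix with negative eigenvalues. The usual remedy is to optimise the fit over density matrices only. This introduces a bias [4], which has been defended on the grounds that mean square error is the more relevant criterion [5].

Acharya, Kypraios and Guţă [1] compared the common estimators by viewing each as a projection in a particular metric. They found that the constrained estimators improve substantially on the unconstrained ones at low rank. Among these, projected least squares has a general theoretical guarantee [2]. The boundary asymptotics of maximum likelihood were analysed in [3], with explicit results when the Fisher metric is isotropic.

In this paper we ask whether the advantage found in [1] extends to all states, for the Pauli bases measurement. It does not, and we find the exact worst-case exponents. The table refers to the asymptotic Frobenius risk, maximised over states with positive outcome probabilities.

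| Estimator | Metric used to impose positivity | Worst-case risk |
|---|---|---|
| Least squares (LS), generalised least squares (GLS), unconstrained maximum likelihood (uML) | none | $5^n-2^{-n}$ |
| Projected least squares (PLS) | Frobenius | $5^n-2^{-n}$ |
| Positive least squares (posLS) | Euclidean, on probabilities | $6^{n+o(n)}$ |
| Maximum likelihood (ML), positive generalised least squares (posGLS) | Fisher | $(4+2\sqrt2)^{n+o(n)}$ |

The first two rows are standard calculations; the same variance computation underlies the sample bound of [7]. The last two rows are our main results. ML was known to be inadmissible in tomography [6], but we know of no published exponential separation from linear inversion. The closest classical precedents are the failure of order-restricted estimators found by Lee [8] and the suboptimality of convex-constrained least squares shown by Chatterjee [9].

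Sections 2 and 3 set up the problem and compute the benchmark. Section 4 isolates the mechanism. To fit noise on the kernel of the true state, an estimator must add a positive matrix there. A small tilt of the kernel can make this possible only through a large displacement in a poorly measured direction.

Sections 5 and 6 apply this mechanism to posLS and ML, and prove matching upper bounds. Section 7 uses a different construction to show that ML can lose exponentially to LS already at rank two.

## 2 Quantum tomography with Pauli bases

Let $d=2^n$. Each of the $3^n$ Pauli bases is measured on $N/3^n$ copies of $\rho$. We write $e$ for any of the $6^n$ outcome vectors, and $\mu$ for the uniform average over them. For a Hermitian matrix $X$ put
$$\ell_X(e)=d\langle e|X|e\rangle .$$
A state is *regular* if $\ell_\rho>0$ everywhere. This is the assumption made in the asymptotic analysis of ML in [1].

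The Fisher norm and the Euclidean norm on probabilities are
$$\|X\|_\rho^2=\mu(\ell_X^2/\ell_\rho),\qquad \|X\|_\circ^2=\mu(\ell_X^2).$$
The Frobenius and operator norms are $\|\cdot\|_2$ and $\|\cdot\|$. Pauli strings are orthogonal for $\|\cdot\|_\circ$, and a combination $X$ of strings of weight $w$ satisfies
$$\|X\|_\circ^2=d\,3^{-w}\|X\|_2^2. \tag{1}$$
The symbols $\lesssim$ and $\asymp$ hide constants independent of $n$.

### 2.1 Estimators and error function

LS and posLS minimise the Euclidean distance between frequencies and probabilities, over trace-one Hermitian matrices and over states respectively. GLS and posGLS weight this distance by the inverse of a consistent covariance estimate. PLS is the Frobenius projection of LS onto the states. ML maximises the likelihood over states, and uML does so locally without the positivity constraint.

At a regular state, $\sqrt N(\hat\rho-\rho)$ has a limit law for each of these estimators. The *risk* $R(\rho)$ is the expected squared Frobenius norm under this law. For LS, PLS, posLS and ML it equals $\lim_N N\,\mathbb E\|\hat\rho-\rho\|_2^2$. All suprema below are over regular states.

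### 2.2 Constrained estimators as projections

Let $Q$ be the projection onto $\ker\rho$. The tangent cone of the state space at $\rho$ is
$$\mathcal K=\{X=X^*:\ \operatorname{Tr}X=0,\ QXQ\ge0\}.$$
The following description is standard [10, 3, 1], and a proof is given in the Appendix.

**Lemma 2.1.** *Let $\rho$ be regular. For ML and posLS, $\sqrt N(\hat\rho-\rho)$ converges in law, with second moments, to the projection $\hat X$ of a centred traceless Gaussian matrix $Z$ onto $\mathcal K$ in a norm $\|\cdot\|_M$. For nonzero traceless $X$:*

- *for ML, $M=\rho$ and $\operatorname{Var}\langle Z,X\rangle_M=\|X\|_M^2$;*
- *for posLS, $M=\circ$ and $\min\ell_\rho\le \operatorname{Var}\langle Z,X\rangle_M/\|X\|_M^2\le\max\ell_\rho$.*

By [1], uML and GLS have as their limit the matrix $Z$ of the first case, and posGLS has the same limit as ML. As for any projection onto a convex cone,
$$\|\hat X\|_M\le\|Z\|_M,\quad \langle Z,\hat X\rangle_M=\|\hat X\|_M^2,\quad \langle Z,X\rangle_M\le\|\hat X\|_M\|X\|_M\ \ (X\in\mathcal K). \tag{2}$$

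*Gaussian comparison.* A centred Gaussian Hermitian matrix $A$ is *dominated* by $A'$ if $\operatorname{Var}\operatorname{Tr}(AX)\le\operatorname{Var}\operatorname{Tr}(A'X)$ for all Hermitian $X$. Then $A'$ is distributed as $A$ plus independent centred noise, so $\mathbb Ef(A)\le\mathbb Ef(A')$ for convex $f$. We write $\mathsf G$ for a GUE matrix with $\mathbb E|\mathsf G_{xy}|^2=1$. Recall that $\mathbb E\|\mathsf G\|^2$ is at most a constant times the dimension.

*A tilted basis.* Throughout, $|0\rangle$ is the qubit state with Bloch vector $(1,1,1)/\sqrt3$, and $|1\rangle$ is orthogonal to it. Rotation by $2\pi/3$ about this axis permutes the Pauli bases. With suitable phases, their vectors are
$$e_{s,+}=\sqrt p\,|0\rangle+\sqrt q\,\zeta^s|1\rangle,\qquad e_{s,-}=\sqrt q\,|0\rangle-\sqrt p\,\zeta^s|1\rangle,\qquad s\in\mathbb Z_3, \tag{3}$$
where $\zeta=e^{2\pi i/3}$ and $p,q=(1\pm1/\sqrt3)/2$. Note that $pq=1/6$.

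## 3 The least squares and projected least squares estimators

LS estimates the expectation of a Pauli string of weight $w$ by an average of $N3^{-w}$ independent signs. Its variance is at most $3^w/N$. Summing over strings and using (1),
$$N\mathbb E\|\hat\rho_{\rm LS}-\rho\|_2^2\le\frac1d\sum_{w\ge1}\binom nw9^w=5^n-2^{-n},\qquad N\mathbb E\|\hat\rho_{\rm LS}-\rho\|_\circ^2\le4^n. \tag{4}$$
Frobenius projection is a contraction, so $R_{\rm PLS}\le R_{\rm LS}$. The Cramér–Rao inequality gives $R_{\rm uML}=R_{\rm GLS}\le R_{\rm LS}$.

At the maximally mixed state the first bound in (4) is an equality, and all four estimators have the same limit. This proves the first two rows of the table.

## 4 The cost of fitting noise on the kernel

Write $n=m+2$ and $D=2^m$. The first two qubits serve as a label, with product basis $u_0=|00\rangle,u_1,u_2,u_3$. Put $u_{kl}=|u_k\rangle\langle u_l|$ and decompose $X=\sum u_{kl}\otimes X^{kl}$.

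Fix a positive definite operator $V_1$ on the Hilbert space of $2\times2$ matrices. Assume that it has a Hermitian orthonormal eigenbasis and that $\langle\mathbf 1,V_1\mathbf 1\rangle=1$. With $V=V_1^{\otimes m}$, define the mutually dual norms
$$|X|_\pm^2=\sum_{k,l}\langle X^{kl},V^{\pm1}X^{kl}\rangle .$$
We use the same notation for a single block.

Let $v$ be the geometric mean of the eigenvalues of $V$, and let $L=\exp(m^{2/3})$. The logarithm of a uniformly chosen eigenvalue is a sum of $m$ bounded i.i.d. variables. By Chebyshev's inequality, all but $o(D^2)$ eigenvalues lie in $[v/L,Lv]$.

**Lemma 4.1.** *In the setting of Lemma 2.1, suppose that a sequence of states satisfies the following conditions.*

1. *$\|X\|_M\asymp|X|_-$ for Hermitian $X$, $\|\rho\|_M\lesssim1$, and $\operatorname{Var}\langle Z,X\rangle_M\asymp\|X\|_M^2$ for traceless $X$.*
2. *$\ker\rho$ is the range of a map $W=\sum_k u_k\otimes W_k$ on $\mathbb C^D$, with $W_1=\mathbf 1$ and $\|W\|_2^2\lesssim D$.*
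3. *$\mathbb E|W\mathsf GW^*-u_{11}\otimes\mathsf G|_+^2=o(vD^2/L)$.*
4. *Some Hermitian $Y$ has $W^*YW=\mathbf 1$ and $|Y|_-^2\lesssim D/(L^4v)$.*

*Then*
$$\mathbb E|\hat X|_-^2\lesssim D^2,\qquad \mathbb E\big(\operatorname{Tr}W^*\hat XW\big)^2\gtrsim vD^3/L. \tag{5}$$

*Proof.* The first bound follows from (2) and condition 1. By duality on the traceless matrices,
$$\operatorname{Var}\operatorname{Tr}(AZ)\asymp\min_{c\in\mathbb R}|A-c\mathbf 1|_+^2\le|A|_+^2. \tag{6}$$
For $A=u_{11}\otimes A_0$, the expression being minimised is $|A_0-c\mathbf 1|_+^2+3c^2\ge|A_0|_+^2/2$. Hence the covariance of $Z^{11}$ is comparable to $V$.

*1. Almost all the noise is fitted.* Let $\mathcal U$ be the space of traceless Hermitian $X$ with two properties:

- $X$ lies in the spectral subspace $\{\mathrm{id}\otimes V\le Lv\}$;
- $XW\phi=0$ for each eigenvector $\phi$ of $W^*W$ with eigenvalue above $L$.

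These eigenvectors span a space of dimension $O(D/L)$, so $\mathcal U$ has codimension $o(D^2)$. On $\mathcal U$ we have $\|X\|_2^2\le Lv|X|_-^2$ and $\|W^*XW\|\le L\|X\|$.

Let $Z'$ be the $|\cdot|_-$-orthogonal projection of $Z$ onto $\mathcal U$. By (6), $\mathbb E|Z-Z'|_-^2=o(D^2)$, and $Z'$ is dominated by a constant multiple of $\sqrt{Lv}\,\mathsf G$. Therefore $\mathbb E\|W^*Z'W\|^2\lesssim L^3vD$.

The matrix
$$Z'+\|W^*Z'W\|\,\big(Y-\operatorname{Tr}(Y)\rho\big)$$
belongs to $\mathcal K$. Since $|\operatorname{Tr}Y|\le2|Y|_-$, its second term has mean square $|\cdot|_-$-norm $O(D^2/L)$. As $\hat X$ is the nearest point of $\mathcal K$ in an equivalent norm,
$$\mathbb E|Z-\hat X|_-^2=o(D^2). \tag{7}$$

*2. The fit requires a large trace.* Let $G$ be the component of $V^{-1}Z^{11}$ in the spectral subspace $\{V\ge v/L\}$. Then
$$\mathbb E\operatorname{Tr}(GZ^{11})=\mathbb E|G|_+^2\asymp D^2,$$
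and $G$ is dominated by a constant multiple of $\sqrt{L/v}\,\mathsf G$.

By (7) and Cauchy–Schwarz, $\mathbb E\operatorname{Tr}(G\hat X^{11})\gtrsim D^2$. By condition 3 and the first bound in (5), replacing $u_{11}\otimes G$ with $WGW^*$ changes this expectation by $o(D^2)$. Since $W^*\hat XW\ge0$,
$$D^2\lesssim\mathbb E\operatorname{Tr}(G\,W^*\hat XW)\le\mathbb E\big[\|G\|\operatorname{Tr}W^*\hat XW\big].$$
Cauchy–Schwarz and $\mathbb E\|G\|^2\lesssim LD/v$ give the second bound in (5). ∎

## 5 Positive least squares estimator

**Theorem 5.1.** *We have $6^{n-o(n)}\le\sup_\rho R_{\rm posLS}(\rho)\le6^n$. The lower bound holds at a state of rank $3d/4$ with equal nonzero eigenvalues.*

*Upper bound.* The posLS estimator is the $\|\cdot\|_\circ$-projection of LS onto the states. By (1), $\|X\|_2^2\le(3/2)^n\|X\|_\circ^2$. Now (4) gives $N\mathbb E\|\hat\rho_{\rm posLS}-\rho\|_2^2\le6^n$ at every sample size.

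*Lower bound.* Let $V_1$ have eigenvalue $1/2$ on the identity and $3/2$ on the three Pauli matrices, so that $v=(3^{3/4}/2)^m$. Let $\Sigma$ be a Pauli string of weight $m$, and put
$$W=u_1\otimes\mathbf 1+\epsilon\,u_2\otimes\Sigma,\qquad \epsilon^2=L^4v(2/3)^m=L^43^{-m/4}.$$
Take $\rho=(\mathbf 1-Q)/(3D)$, where $Q$ projects onto the range of $W$.

We check the conditions of Lemma 4.1. Since $\|Q-u_{11}\otimes\mathbf 1\|\to0$, (3) gives $\langle e|Q|e\rangle\le p^2+o(1)$. Thus $\ell_\rho\asymp1$, and condition 1 follows from (1). Condition 2 is immediate. The left side of condition 3 is
$$(2\epsilon^2+\epsilon^4)\operatorname{Tr}V\lesssim\epsilon^25^m=L^4(5/6)^m\,vD^2 .$$
For condition 4 take $Y=(u_{12}+u_{21})\otimes\Sigma/(2\epsilon)$, which has $|Y|_-^2=D/(2L^4v)$.

Now expand
$$\operatorname{Tr}W^*\hat XW=\operatorname{Tr}\hat X^{11}+\epsilon^2\operatorname{Tr}\hat X^{22}+2\epsilon\operatorname{Re}\operatorname{Tr}(\Sigma\hat X^{12}).$$
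The first two terms have mean square $O(D^2)=o(vD^3/L)$. The last has modulus at most $2\epsilon\sqrt D\|\hat X\|_2$. Hence (5) gives
$$\mathbb E\|\hat X\|_2^2\gtrsim\frac{vD^2}{L\epsilon^2}=\frac{6^m}{L^5}.\qquad∎$$

Because $\ell_\rho\asymp1$, the same lower bound holds for ML at this state.

## 6 The maximum likelihood estimator

**Theorem 6.1.** *We have*
$$(4+2\sqrt2)^{n-o(n)}\le\sup_\rho R_{\rm ML}(\rho)\le(4+2\sqrt2)^n,$$
*and the same holds for posGLS. The lower bound holds at a state of rank $3d/4$ for which $R_{\rm uML}(\rho)=O(4^n)$.*

Put $\lambda=1+1/\sqrt2$, so that $4\lambda=4+2\sqrt2$.

### 6.1 Upper bound

We claim that for every positive matrix $\rho$ with $\ell_\rho>0$ and every Hermitian $X$,
$$3^{-n}\sum_e\frac{\langle e|X|e\rangle^2}{\langle e|\rho|e\rangle}\ge\frac{\|X\|_2^2}{\lambda^n\operatorname{Tr}\rho}. \tag{8}$$
For a state, the left side is $\|X\|_\rho^2$. Since $\mathbb E\|Z\|_\rho^2=4^n-1$, the upper bound then follows from (2).

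For one qubit, normalise $\rho$ and let $c$ be its Bloch vector. Write $X=x_0\mathbf 1+x\cdot\sigma$, and set $f(e)=x_0\pm3x_s$ on the $\pm$ eigenvector of $\sigma_s$. Then
$$\tfrac13\sum_e\langle e|X|e\rangle f(e)=\|X\|_2^2,\qquad \tfrac13\sum_e\langle e|\rho|e\rangle f(e)^2=x_0^2+2x_0\,c\cdot x+3|x|^2\le\lambda\|X\|_2^2 .$$
Cauchy–Schwarz gives (8) for $n=1$.

For general $n$ we condition on one factor, as in multiplicativity arguments for entanglement-breaking maps [11]. Let $X_e$ and $\rho_e$ be the partial matrix elements for an outcome $e$ of the first qubit. By induction, the left side of (8) is at least
$$\lambda^{1-n}\,\tfrac13\sum_e\|X_e\|_2^2/\operatorname{Tr}\rho_e .$$
Expand $X$ in a Hermitian orthonormal basis on the other qubits. Apply the one-qubit inequality to each coefficient, with the marginal of $\rho$ on the first qubit. Summing proves (8).

### 6.2 Lower bound

*The Fisher metric.* By (3), the Fisher form of the qubit state $|0\rangle$ is
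$$|X_{00}|^2+2\operatorname{Re}(X_{00}\overline{X_{11}})+3|X_{11}|^2+|X_{01}|^2+|X_{10}|^2 .$$
Let $V_1$ be its inverse. It fixes off-diagonal matrices and acts on diagonal ones as $\frac12\left(\begin{smallmatrix}3&-1\\-1&1\end{smallmatrix}\right)$. Its eigenvalues are $1\pm1/\sqrt2,1,1$, so $v=2^{-m/4}$ and $\operatorname{Tr}V=4^m$.

For strings $x,y\in\{0,1\}^m$ let $V_{xy}=\big|\,|x\rangle\langle y|\,\big|_+^2$. This is a product with one factor per position, equal to $3/2,1,1,1/2$ for the bit pairs $00,01,10,11$. In particular $V_{xy}\le\nu_x\nu_y$, where $\nu=\operatorname{diag}(\sqrt{3/2},\sqrt{2/3})^{\otimes m}$.

We use two diagonal matrices,
$$O=\operatorname{diag}(3^{-1/4},-3^{1/4})^{\otimes m},\qquad \Phi=\operatorname{diag}\big(\cos\tfrac\pi8,-\sin\tfrac\pi8\big)^{\otimes m},$$
and write $o_x$ for the entries of $O$. With $\beta=2\sqrt3-2$, direct calculation gives
$$|O^{-1}|_-^2=\beta^m,\qquad |O^2|_+^2=1,\qquad |\Phi|_-^2=\lambda^{-m}. \tag{9}$$

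The least well measured direction is $\Phi$. However, it is concentrated on an exponentially small fraction of the strings, so it is a poor way to supply positivity on the whole kernel. We let $O^{-1}$ do that. A sparse set of modified kernel vectors then forces a displacement along $O^{-1}$ to be accompanied by one on the strings where $\Phi$ is concentrated.

*Parameters.* Let $E$ be the set of strings whose Hamming weight is the mode of the binomial law with parameters $m$ and $\theta=\sin^2(\pi/8)$. On $E$, the entries of $\Phi$ have a common value $\varphi$, and $1/(m+1)\le|E|\varphi^2\le1$. Define
$$h=\frac{|E|}D,\qquad \epsilon^2=\frac{L^4v\beta^m}D,\qquad \gamma^4=\frac1{\varphi^2\lambda^m\beta^m}.$$
The *rate* of a sequence is the limit of its $m$-th root. The rate of $|E|$ is $\theta^{-\theta}(1-\theta)^{\theta-1}$. To four decimals the rates are as follows.

| $\lvert E\rvert$ | $h$ | $\epsilon$ | $\gamma^2$ | $vD$ | $vD^2$ |
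|---|---|---|---|---|---|
| 1.5166 | 0.7583 | 0.7846 | 0.7790 | 1.6818 | 3.3636 |

*The state.* Choose a uniformly random injection $j:E\to\{0,1\}^m$ and independent uniform signs $r_y$, $y\in E$. With $H=j(E)$, set
$$W|x\rangle=\begin{cases}(u_1+\epsilon o_xu_2)\otimes|x\rangle,&x\notin H,\\ (u_1-o_xu_2)\otimes|x\rangle+\gamma r_y\,u_3\otimes|y\rangle,&x=j(y).\end{cases}$$
Let $Q$ project onto the range of $W$, which is orthogonal to $|0^n\rangle$. Put
$$\rho=(1-\eta)|0^n\rangle\langle0^n|+\eta\,\frac{\mathbf 1-Q}{3D},\qquad \eta=(2q)^n .$$
Since $\ell_{|0^n\rangle\langle0^n|}\ge(2q)^n$, we have $\ell_\rho\asymp\ell_{|0^n\rangle\langle0^n|}$. Thus $\rho$ is regular and satisfies condition 1 of Lemma 4.1. Moreover (6) gives $R_{\rm uML}\lesssim\operatorname{Tr}V=4^m$.

Below, $\mathbb E'$ denotes the average over $j$ and the signs.

*Condition 2.* We have
$$\mathbb E'\|W\|_2^2\le D+(\epsilon^2+h)(4/\sqrt3)^m+\gamma^2|E| .$$
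The last two terms have rates below $1.76$, so they are $o(D)$.

*Condition 3.* Each $W_k|x\rangle$ is a multiple of a basis vector. The left side of condition 3 is therefore at most $\sum_{(k,l)\ne(1,1)}a_ka_l$, where $a_k=\operatorname{Tr}(W_k^*\nu W_k)$. Here $a_0=0$ and
$$a_1=(5/\sqrt6)^m,\qquad \mathbb E'a_2\le(\epsilon^2+h)(3/\sqrt2)^m,\qquad a_3\le\gamma^2|E|(3/2)^{m/2}.$$
These bounds have rates below $2.042$, $1.609$ and $1.448$. Since $2.042\cdot1.609<3.29<3.36$, condition 3 holds whenever $a_2\lesssim\mathbb E'a_2$.

*Condition 4.* Take
$$Y=\frac{u_{12}+u_{21}}{2\epsilon}\otimes O^{-1}+\frac{1+1/\epsilon}{\gamma^2\varphi}\,u_{33}\otimes\Phi .$$
The matrix $W^*YW$ is diagonal. Its entries are $1$ outside $H$, and $-1/\epsilon+(1+1/\epsilon)=1$ on $H$. By (9), $|Y|_-^2\lesssim\beta^m/\epsilon^2=D/(L^4v)$.

*An inequality on the cone.* Let $\omega$ be diagonal, with entries $1/(1-h)$ outside $H$ and $\epsilon/h$ on $H$. Both are at least one for large $m$. Let $\Pi_E$ project onto the strings in $E$, and define $\Delta$ by
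$$W\omega W^*=\frac{\epsilon\gamma^2}h\,u_{33}\otimes\Pi_E+\Delta .$$
For $X\in\mathcal K$ we have $W^*XW\ge0$, and so
$$0\le\operatorname{Tr}W^*XW\le\operatorname{Tr}(W\omega W^*X)\le\frac{\epsilon\gamma^2\sqrt{|E|}}h\,\|X\|_2+|\Delta|_+|X|_-. \tag{10}$$

We show that $\Delta$ is negligible. Its block $\Delta^{33}$ is zero. The weights were chosen to cancel the mean of $\Delta^{12}$, and
$$\mathbb E'\Delta=(1+\epsilon)\big(u_{11}\otimes\mathbf 1+\epsilon\,u_{22}\otimes O^2\big).$$
By (9), this mean has bounded $|\cdot|_+$-norm.

The fluctuations of $\Delta^{11},\Delta^{12},\Delta^{22}$ have the form $\sum_x(1_H(x)-h)c_x|x\rangle\langle x|$. Here $|c_x|\lesssim(\epsilon/h)|o_x|^i$, with $i=0,1,2$ respectively. The covariance matrix of the indicator $1_H$ is at most $h\mathbf 1$. Their mean square $|\cdot|_+$-norms are therefore at most a constant times
$$\frac{\epsilon^2}h\sum_xo_x^{2i}V_{xx}\le\frac{\epsilon^2}h\,2^m ,$$
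which has rate below $1.63$.

In $\Delta^{13}$ and $\Delta^{23}$ the random signs remove all cross terms. These two blocks contribute
$$\frac{\epsilon^2\gamma^2}{h^2D}\sum_{y\in E}\sum_x(1+o_x^2)V_{xy}\le\frac{2\epsilon^2\gamma^2}h\Big(\frac{3\sqrt3}2\Big)^m,$$
which has rate below $1.65$. The rate of $vD$ exceeds $1.68$, so $\mathbb E'|\Delta|_+^2=o(vD/L)$.

*Conclusion.* By Markov's inequality we can fix $j$ and the signs so that $\|W\|_2^2$, $a_2$ and $|\Delta|_+^2$ are each at most four times their means. Lemma 4.1 then applies. At $X=\hat X$, the last term of (10) has mean square $o(vD^3/L)$. Hence
$$\mathbb E\|\hat X\|_2^2\gtrsim\frac{vD^3}L\cdot\frac{h^2}{\epsilon^2\gamma^4|E|}=\frac{|E|\varphi^2D^2\lambda^m}{L^5}\ge\frac{(4\lambda)^m}{(m+1)L^5}.\qquad∎$$

## 7 Maximum likelihood for states of rank two

For a state of rank $r$ and $\varepsilon\le1$, Theorem 1 of [2] gives
$$\Pr\big[\|\hat\rho_{\rm PLS}-\rho\|_1\ge\varepsilon\big]\le d\exp\Big(-\frac{N\varepsilon^2}{43\cdot3^nr^2}\Big).$$
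Thus $R_{\rm PLS}=O(n3^n)$ at rank two. The next theorem rules out a comparable guarantee for ML.

**Theorem 7.1.** *For all large even $n$ there is a regular state of rank two with $R_{\rm ML}(\rho)\ge6^{n-o(n)}$.*

Here the tilt of the kernel is replaced by a large set of very unlikely outcomes, to which the likelihood gives a high weight.

### 7.1 Construction of the state

Split the qubits into $B=\lfloor n^{2/5}\rfloor$ blocks of even sizes $k$ or $k+2$, so that $k\sim n^{3/5}$. On a block of size $l$ put
$$\chi=\big(|0^l\rangle-(-1)^{l/2}|1^l\rangle\big)/\sqrt2 .$$
Consider a block outcome with $l/2-j$ minus signs, whose settings sum to $a\in\mathbb Z_3$. By (3), with $z=\sqrt{p/q}$,
$$\langle e|\chi\rangle=2^{-1/2}6^{-l/4}\big(z^j-(-1)^j\zeta^{-a}z^{-j}\big).$$
This vanishes if $j=a=0$. Otherwise its squared modulus is at least $6^{-l/2}$, because $z-1/z=\sqrt2$ and $|1-\zeta|=\sqrt3$.

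Let $T$ be the set of outcomes with $j=a=0$ in every block. Then $\mu(T)\ge(3k+9)^{-B}=e^{-o(k)}$.

*A vector vanishing exactly on $T$.* Let $\xi_0=\sum_b\chi_b\otimes g_b$. Here the $g_b$ are independent isotropic complex Gaussian vectors on the qubits outside block $b$, with $\mathbb E\|g_b\|^2=1$.

For $e\notin T$, the variable $d|\langle e|\xi_0\rangle|^2$ is exponential with mean at least $(2/3)^{k/2+1}$. With probability at least $1-(6/7)^n$, none of these variables falls below $7^{-n}$ times its mean. A standard exponential variable $U$ satisfies $\mathbb E[U^{-1};U\ge7^{-n}]=O(n)$, and $\mathbb E\|\xi_0\|^2=B$.

By Markov's inequality we can therefore fix $\xi=\xi_0/\|\xi_0\|$ such that $\ell_\xi:=\ell_{|\xi\rangle\langle\xi|}$ vanishes exactly on $T$ and
$$\mu(1_{T^c}/\ell_\xi)\lesssim\Gamma:=n^2(3/2)^{k/2}. \tag{11}$$
With $w=\lceil3n/4\rceil$, define
$$\rho=(1-\eta)|\xi\rangle\langle\xi|+\eta|0^n\rangle\langle0^n|,\qquad\eta=3^{-w}(3/2)^{n/2}=o(1).$$
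This state is regular and has rank two, and $\ell_\rho=3^{-w}$ on $T$.

*The average over $T$.* The operator $F=d|T|^{-1}\sum_{e\in T}|e\rangle\langle e|$ is a tensor product over blocks. In one block, averaging the phases in (3) removes the $(x,y)$ entry unless $x-y$ is constant modulo 3. So each factor is diagonal except on the span of $|0^l\rangle$ and $|1^l\rangle$. There it equals $2(2/3)^{l/2}|\chi'\rangle\langle\chi'|$, where $\chi'$ is the unit vector orthogonal to $\chi$.

We have $F\xi=0$ and $\|F|0^n\rangle\|^2=2^B(2/3)^n$. Since $\xi$ is orthogonal to $\bigotimes_b\chi_b'$, also $1-|\langle\xi|0^n\rangle|^2\ge2^{-B}$. Consequently
$$\|F-QFQ\|_2\le2\|F(\mathbf 1-Q)\|_2\le2^{B+1}(2/3)^{n/2}. \tag{12}$$

Now consider a nonconstant string $x$ in a block. Its eigenvalue is at least the probability that measuring $|x\rangle$ gives $l/2$ minus signs. When $x$ has weight $l/2$, this is the probability that two i.i.d. binomial variables agree, which is at least $1/(l/2+1)$. Flipping a bit changes this probability by a factor of at most $p/q<4$.

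Put $t=\sqrt{nk}$. Call an $n$-bit string *good* if no block is constant and the absolute deviations of the block weights from half the block sizes sum to at most $B\sqrt k+t$. By the bounded differences inequality, all but a fraction $O(B2^{-k})$ of strings are good. Each good string is an eigenvector of $F$ with eigenvalue at least $e^{-o(n)}$.

### 7.2 Proof of the risk bound

Take independent standard normal variables $g_e$ and set
$$S=\sum_e\frac{g_e\,d}{\sqrt{6^n\ell_\rho(e)}}\,|e\rangle\langle e| .$$
Then $\operatorname{Var}\operatorname{Tr}(SX)=\|X\|_\rho^2$, so we may realise $\langle Z,X\rangle_\rho$ as $\operatorname{Tr}(SX)$ for traceless $X$. Let $\delta=\mathbb E\|\hat X\|_\rho^2\le d^2$. This is the statistical dimension of $\mathcal K$ in the Fisher metric [13].

*1. The statistical dimension is large.* Put
$$Y=\tfrac12(-6)^{n/2}\big(|0^n\rangle\langle1^n|+|1^n\rangle\langle0^n|\big),\qquad J=\mathbf 1-Y-d|\xi\rangle\langle\xi| .$$
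By (3), $|\langle e|Y|e\rangle|\le1$ for all $e$, and $\langle e|Y|e\rangle=1$ on $T$. Hence $\operatorname{Tr}J=0$, $QJQ=Q$, and $\ell_J=0$ on $T$.

Restrict the sum defining $S$ to $T$, and let $G$ be its component of Pauli weight $w$. By (1), $G$ is dominated by $\sqrt d\,\mathsf G$. The weight-$w$ component of $|e\rangle\langle e|$ has squared Frobenius norm $\binom nw/d$, so
$$\mathbb E\|G\|_2^2=\mu(T)\,d\binom nw3^w\gtrsim\mu(T)d^3/n .$$

The matrix $X=G+\|G\|J$ lies in $\mathcal K$. It is independent of the $g_e$ with $e\notin T$, so $\mathbb E\operatorname{Tr}(SX)=\mathbb E\|G\|_2^2$. On $T$ we have $\ell_X=\ell_G$, and elsewhere $|\ell_X|\le d\|G\|(3+\ell_\xi)$. By (1) and (11),
$$\mathbb E\|X\|_\rho^2\lesssim d\,\mathbb E\|G\|_2^2+d^2\Gamma\,\mathbb E\|G\|^2\lesssim d^4\Gamma .$$
Now (2) and Cauchy–Schwarz give
$$\delta\ge\frac{(\mathbb E\operatorname{Tr}SX)^2}{\mathbb E\|X\|_\rho^2}\ge d^2(2/3)^{k/2}e^{-o(k)}. \tag{13}$$

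*2. The error has a large trace on the kernel.* Let $S_+$ be the component of $S$ of Pauli weight at least $3n/4-t$. Then
$$\operatorname{Tr}\mathbb ES_+^2=\mu(1/\ell_\rho)\,d\sum_{i\ge3n/4-t}\binom ni\lesssim(3^w+\Gamma)\,d^3\,3^{t-3n/4}=d^3e^{o(n)}.$$
So $\mathbb ES_+^2\le d^2e^{o(n)}$ on a spectral subspace of codimension at most $2^{-k}d$. Let $P$ project onto the intersection of this subspace, $\ker\rho$, and the span of the good strings. Its corank is $O(B2^{-k}d)$.

A centred Gaussian Hermitian $d\times d$ matrix $A$ satisfies $\mathbb E\|A\|^2\lesssim\log d\,\|\mathbb EA^2\|$ [12]. Hence $\mathbb E\|PS_+P\|^2\le d^2e^{o(n)}$.

Let $\mathcal V$ be spanned by the Hermitian $X$ with $PXP=0$ and the Pauli strings of weight below $3n/4-t$. By Hoeffding's inequality there are at most $e^{-2k}d^2$ such strings. Thus $\dim\mathcal V=O(B2^{-k}d^2)$, which is $o(\delta)$ by (13).

Let $X_{\mathcal V}$ be the $\|\cdot\|_\rho$-orthogonal projection of $X$ onto $\mathcal V$. Define the Gaussian matrix $S'$ by $\operatorname{Tr}(S'X)=\operatorname{Tr}(S(X-X_{\mathcal V}))$. This functional vanishes on $\mathcal V$, so $S'=PS'P$.

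The variance of $\operatorname{Tr}(S'X)$ is the squared distance from $X$ to $\mathcal V$. Modulo $\mathcal V$, the matrix $X$ equals the high-weight component of $PXP$. Therefore $S'$ is dominated by $PS_+P$. Using (2) and $P\hat XP\ge0$,
$$\delta=\mathbb E\operatorname{Tr}(S\hat X)\le\sqrt{\delta\dim\mathcal V}+\mathbb E\big[\|S'\|\operatorname{Tr}(P\hat X)\big].$$
With (13) and Cauchy–Schwarz this gives
$$\mathbb E(\operatorname{Tr}P\hat X)^2\ge d^2e^{-o(n)}. \tag{14}$$

*3. Compensating this trace on $T$ requires a large error.* We have $F\ge e^{-o(n)}P$ and $Q\hat XQ\ge0$. By (12),
$$e^{-o(n)}\operatorname{Tr}(P\hat X)\le\operatorname{Tr}(FQ\hat XQ)\le|\operatorname{Tr}(F\hat X)|+2^{B+1}(2/3)^{n/2}\|\hat X\|_2 .$$
The number $\operatorname{Tr}(F\hat X)$ is the average of $\ell_{\hat X}$ over $T$. Its mean square is at most $3^{-w}\delta/\mu(T)$, which is exponentially smaller than $d^2$. Hence (14) yields
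$$\mathbb E\|\hat X\|_2^2\ge d^2(3/2)^ne^{-o(n)}=6^{n-o(n)}.\qquad∎$$

## 8 Conclusions

In Pauli tomography, the metric used to impose positivity determines the exponential order of the worst-case asymptotic Frobenius risk. The base is $5$ for the Frobenius metric, $6$ for the Euclidean metric on probabilities, and $4+2\sqrt2$ for the Fisher metric. This adds a statistical reason to the computational case for PLS made in [1, 2]. In particular, starting from GLS and projecting in the Frobenius norm keeps the risk below $5^n$, whereas projecting in the covariance metric need not.

Our states are specially constructed, so the results do not conflict with the simulations in [1], which use random eigenbases. We take $N\to\infty$ first, and make no claim about the sample size at which these risks are reached. For fixed rank $r\ge2$, the base of the worst-case ML risk over states of rank at most $r$ lies between $6$ and $4+2\sqrt2$ along even $n$. Its exact value, and the corresponding value for pure states, are not determined here.

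## Appendix: proof of Lemma 2.1

Let $\mathcal S_d$ be the state space. The convex sets $\mathcal K_N=\sqrt N(\mathcal S_d-\rho)$ increase with $N$, and their union is dense in $\mathcal K$.

*Positive least squares.* The rescaled error is exactly the $\|\cdot\|_\circ$-projection of $Z_N=\sqrt N(\hat\rho_{\rm LS}-\rho)$ onto $\mathcal K_N$. These projections are contractions and converge pointwise to the projection onto $\mathcal K$. The matrices $Z_N$ converge to a Gaussian and have bounded fourth moments.

The variance of $\langle Z_N,X\rangle_\circ$ is the average over bases of the variance of $\ell_X$ under $\rho$. For traceless $X$, the function $\ell_X$ has uniform mean zero in each basis. Writing each variance as a minimum over centring constants gives the stated bounds.

*Maximum likelihood.* Let $f$, $p_\rho$ and $\hat p$ be the observed, true and fitted probabilities. Summing relative entropies over the bases,
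$$\mathrm{KL}(f\|\hat p)\le\mathrm{KL}(f\|p_\rho)\le\sum(f-p_\rho)^2/p_\rho .$$
Pinsker's inequality and informational completeness give $\|\hat\rho_{\rm ML}-\rho\|_2\le C_\rho\|f-p_\rho\|$. The rescaled error therefore has bounded fourth moments.

By Taylor expansion, the log-likelihood ratio at $\rho+X/\sqrt N$ is
$$\langle Z_N,X\rangle_\rho-\tfrac12\|X\|_\rho^2+o_P(1),$$
uniformly on bounded sets. Here $Z_N$ represents the normalised score and converges to a standard Gaussian for $\|\cdot\|_\rho$. The limiting function has the unique maximiser $\hat X$ on $\mathcal K$. Tightness gives convergence of the maximisers in law, and the fourth moment bound gives convergence of second moments. ∎
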